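# Steerable Convolutions as Wave Equations and Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear maps that commute with Euclidean motions appear as convolutions with steerable kernels in deep learning, and as steerable partial differential operators (PDOs) in physics. We show that the latter generate the former exactly. For all feature types and all dimensions $d\ge2$, the $L^2$-bounded rotation equivariant convolutions of radius $R$ are precisely the time-$R$ solution maps of energy-conserving first-order steerable PDEs with unit speed and finitely many channels. This fails for every finite symmetry group. For fields of spin at most one, the PDE also certifies the exact operator norm, which gives a complete parameterization of 1-Lipschitz steerable layers. Finally, we prove that spin one is a sharp threshold for three classical questions. Nonnegative steerable PDOs are sums of squares, nonnegative steerable convolutions factor at half their radius, and isotropic covariances extend from a ball to the whole space, if and only if the spin is at most one.

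## 1 Introduction

Steerable CNNs represent features as fields that transform under a representation of the rotation group, and connect them by equivariant convolutions (Weiler et al., 2018; Weiler & Cesa, 2019). Physics works with the same fields, but connects them by differential operators. Jenner & Weiler (2022) classified the equivariant PDOs and placed them, together with steerable kernels, in a common framework of convolutions with distributions. They also observed that exponentiating a PDO can produce a kernel, as the heat equation does, and suggested such infinite series as a topic for future work.

This leaves open how much PDOs can generate. In physics, influence over a finite distance is carried by waves that obey a local law, conserve energy and travel at bounded speed. A learned steerable kernel is subject to no such law. Does it nevertheless arise in this way?

We show that it always does, and that the waves need no more time than the radius of the kernel. Energy conservation then gives an upper bound on the Lipschitz constant of the layer. Whether this bound can be made exact leads to equivariant versions of Hilbert's problem on sums of squares and of Krein's extension problem, both of which we solve.

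Our contributions are the following:

- We prove that every bounded steerable convolution of radius $R$ is the solution map of a first-order steerable wave equation run for time $R$, and that no finite symmetry group has this property.
- For scalar fields, vector fields and differential forms, we obtain a complete parameterization of the 1-Lipschitz layers of a given radius.
- We determine all $\mathrm O(d)$ feature types for which nonnegative layers are sums of squares and local covariances extend. This carries Rudin's (1970) theorem from scalar fields to its largest possible range.

The appendices contain all proofs.

### 1.1 Related work

**Steerable and PDE-based layers.** Bases of steerable kernels are known in great generality (Weiler et al., 2018; Weiler & Cesa, 2019; Lang & Weiler, 2021; Garbarz, 2026), and Jenner & Weiler (2022) transferred them to PDOs. Our Lemma 5 is a version of these results for symbols. Several architectures use the solution map of a chosen PDE as a layer (Ruthotto & Haber, 2020; Sharp et al., 2022; Smets et al., 2023). We address the converse problem of finding a PDE for a given layer.

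**Lossless filters.** In one dimension, lossless filters factor into elementary ones (Potapov, 1955; Vaidyanathan, 1993), and the same mechanism underlies quantum signal processing (Gilyén et al., 2019). We use this factorization, and for a single scalar field Theorem 3(i) is essentially its continuous-time form. In two dimensions, the analogous parameterization of orthogonal convolutions is incomplete (Li et al., 2019), although it covers separable filters (Su et al., 2022).

**Sums of squares and extension.** Nonnegative polynomials in several variables need not be sums of squares (Hilbert, 1888). Positive definite functions extend from an interval (Krein, 1940), but not from a square (Rudin, 1963). The closest earlier result is due to Rudin (1970), who proved factorization and extension for *radial scalar* functions; see also Ehm et al. (2004). We follow his reduction to one variable and his duality argument. Sums of squares of invariant scalar polynomials were studied by Gatermann & Parrilo (2004) and Cimprič et al. (2009). Our obstruction resembles those caused by singular points of real curves (Scheiderer, 2003). We are not aware of an earlier classification for fields of nontrivial type.

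## 2 Steerable wave layers

Throughout, $d\ge2$, and $G$ is $\mathrm O(d)$ or $\mathrm{SO}(d)$ unless stated otherwise. A *type* is an orthogonal representation $\rho$ of $G$ on a finite-dimensional real space $V$. A feature field of that type is a function in $L^2(\mathbb R^d,V)$.

### 2.1 Layers and their symbols

A *layer of radius $R$* is an $L^2$-bounded map $\Phi f=T*f$, where $T$ is a matrix of real distributions supported in the closed ball of radius $R$. Its *symbol* is the entire function
$$K(z)=\langle T,e^{-z\cdot x}\rangle,\qquad z\in\mathbb C^d.$$
With this convention, the PDO $D(P)=P(\partial)$ associated with a matrix of polynomials $P$ has symbol $P$. A layer can thus be read as an infinite series of PDOs.

By the Paley–Wiener–Schwartz theorem, an entire function $K$ with real Taylor coefficients is the symbol of a distribution supported in the ball of radius $R$ if and only if
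$$\|K(z)\|\le M(1+|z|)^M e^{R|\operatorname{Re}z|}\quad\text{for some }M. \tag{1}$$
The operator norm is $\|\Phi\|=\|K\|:=\sup_{\xi\in\mathbb R^d}\|K(i\xi)\|$, and the adjoint has symbol $K^*(z)=K(-z)^T$. We write $\dagger$ for the conjugate transpose, so that $K^*(i\xi)=K(i\xi)^\dagger$.

A layer or PDO is *steerable*, meaning equivariant, exactly when
$$K(gz)=\rho_{\rm out}(g)K(z)\rho_{\rm in}(g)^{-1}\qquad\forall g\in G.$$
It is *nonnegative* if every $K(i\xi)$ is Hermitian positive semidefinite.

### 2.2 Every steerable layer is a wave layer

A *wave layer of duration $R$* is a map of the form
$$u_0=Bf,\qquad \partial_su_s=D(A_s)u_s\quad(0\le s\le R),\qquad \Phi f=Cu_R. \tag{2}$$
Here $u_s$ is a field of some hidden type, and $B$ and $C$ are constant equivariant matrices. The symbols $A_s(z)=\sum_jz_jA_s^j$ are steerable and measurable in $s$. We require the matrices $A^j_s$ to be real symmetric, and $\|A_s(\theta)\|\le1$ for all unit vectors $\theta$. The *gain* of the realization (2) is $\|B\|\,\|C\|$.

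The equation is solved by the Fourier transform. The symbol of $\Phi$ is $CU_R(z)B$, where $\partial_sU_s=A_s(z)U_s$ and $U_0=I$. The Hermitian part of $A_s(z)$ is $A_s(\operatorname{Re}z)$. Hence $U_s(i\xi)$ is unitary and $\|U_s(z)\|\le e^{s|\operatorname{Re}z|}$. In words, the waves conserve energy and have speed at most one.

So a wave layer is a steerable layer of radius $R$ whose norm is at most its gain. Our first main result is the converse.

**Theorem 1.** *For all types $\rho_{\rm in},\rho_{\rm out}$ and all $R>0$, every steerable layer $\Phi$ of radius $R$ is a wave layer of duration $R$. The gain can be taken to be at most $c\|\Phi\|$, where $c$ depends only on $G$ and the two types.*

The representation is exact and uses finitely many channels. If $R$ is the smallest radius of $\Phi$, no shorter duration is possible. Continuous rotational symmetry is essential:

**Proposition 2.** *Let $G\le\mathrm O(d)$ be finite and $R>0$. There is a $G$-steerable layer of radius $R$ between scalar fields that is not a wave layer of duration $R$, even if no equivariance is required of $A_s$, $B$ and $C$.*

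The proofs are in Appendices C and F.

### 2.3 Examples of wave layers

Take $G=\mathrm{SO}(3)$, and let the hidden field consist of a stack $a$ of scalar fields and a stack $v$ of vector fields. Then (2) reads
$$\partial_sa=E_s\operatorname{div}v,\qquad \partial_sv=E_s^T\operatorname{grad}a+F_s\operatorname{curl}v. \tag{3}$$
The matrices $E_s$ and $F_s=-F_s^T$ mix channels and have norm at most one. Constant choices give acoustics and Maxwell's equations. We will see that time-dependent choices, with $\|B\|,\|C\|\le1$, give *all* 1-Lipschitz steerable layers of radius $R$ between scalar and vector fields.

## 3 Optimal gain and sums of squares

Let $g_\varphi$ be the rotation by $\varphi$ in the first coordinate plane. The *spin* of $\rho$ is the largest frequency occurring in $\varphi\mapsto\rho(g_\varphi)$. Scalars have spin zero, vectors have spin one, and symmetric matrices have spin two.

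By the highest weight classification, the types of spin at most one are exactly the subrepresentations of $\Lambda\otimes\mathbb R^m$, where $\Lambda$ is the exterior algebra of $\mathbb R^d$. We call a type *extendable* if it is the restriction of a type of $\mathrm O(d)$. This is automatic unless $G=\mathrm{SO}(d)$ with $d\ge4$ even.

### 3.1 A complete parameterization of 1-Lipschitz layers

**Theorem 3.** *Let $R>0$.*

*(i) If $\rho_{\rm in}$ and $\rho_{\rm out}$ embed in $\Lambda\otimes\mathbb R^m$, then every steerable layer $\Phi$ of radius $R$ between them is a wave layer of duration $R$ with gain exactly $\|\Phi\|$ and hidden type $\Lambda\otimes\mathbb R^{6m}$.*

*(ii) If $\rho_{\rm in}$ is extendable and has spin at least two, there is a steerable layer $\Phi$ of radius $R$ with input type $\rho_{\rm in}$ for which the infimum of the gains at duration $R$ is strictly larger than $\|\Phi\|$.*

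In case (i), the global conditions on norm and support are replaced by bounds on $B$, $C$ and a single matrix $A_s(e_1)$ at each time. No layer is lost in the process.

The proof also gives a finite-depth version. For even $n$, coefficients that are constant on $n$ equal time intervals approximate $K(i\xi)$ within $\tfrac23\|\Phi\|(R|\xi|/n)^2$, with the same duration and gain.

### 3.2 The threshold at spin one

A *covariance on the ball of radius $R$* is a continuous function $\Gamma:\{|x|<2R\}\to\operatorname{End}V$ such that the block matrix $(\Gamma(x_i-x_j))_{ij}$ is symmetric positive semidefinite whenever all $|x_i|<R$. We allow $R=\infty$. The covariance is *isotropic* if $\Gamma(gx)=\rho(g)\Gamma(x)\rho(g)^{-1}$.

**Theorem 4.** *For an extendable type $\rho$, the following are equivalent.*

*(a) The spin of $\rho$ is at most one.*

*(b) Every nonnegative steerable PDO on fields of type $\rho$ equals $D(Q)^*D(Q)$ for a steerable PDO $D(Q)$.*

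*(c) Every nonnegative steerable layer of radius $2R$ on fields of type $\rho$ equals $\Psi^*\Psi$ for a steerable layer $\Psi$ of radius $R$.*

*(d) For every steerable layer $\Phi$ of radius $R$ with input type $\rho$ and $\|\Phi\|\le1$, there is a steerable layer $\Psi$ of radius $R$ with $\|\Phi f\|^2+\|\Psi f\|^2=\|f\|^2$ for all $f$.*

*(e) Every isotropic covariance of type $\rho$ on the ball of radius $R$ extends to an isotropic covariance on $\mathbb R^d$.*

The output types in (b)–(d) are unrestricted, and the value of $R\in(0,\infty)$ is immaterial by scaling. When (a) fails, (b)–(d) fail even if the factor may be non-equivariant and have infinitely many channels. The proofs of Theorems 3 and 4 occupy Appendices B, D and E.

### 3.3 A nonnegative steerable PDO that is not a sum of squares

On symmetric matrices $S$, define
$$Y(z)S=(z\cdot z)(zz^TS+Szz^T)-2(z^TSz)zz^T,\qquad P(z)=I-\tfrac14(3+z\cdot z)\,Y(z).$$
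For a unit vector $\theta$, the map $Y(\theta)$ is an orthogonal projection. The eigenvalues of $P(i\tau\theta)$ are therefore $1$ and $(1+\tau^2)(1-\tau^2/2)^2$, so $D(P)$ is nonnegative.

A factorization $P=Q^*Q$ would force the linear part of $Q$ to satisfy $Q_1(\theta)^TQ_1(\theta)=Y(\theta)$. This is the proof of Lemma 9 with $R=0$, $b_0=1$ and $b_1=1+t^2/2$. The left side is quadratic in $\theta$, while the right side has angular frequency four, so no factorization exists.

## 4 Conclusion

Under full rotational symmetry, bounded steerable convolutions of finite radius and flows of first-order steerable PDOs describe the same maps, with the radius playing the role of time. Up to spin one, this correspondence also preserves the operator norm, and the one-dimensional theory of positivity survives in every dimension. From spin two on, it breaks down.

Our results concern the continuous setting. We have not studied discretization or training, and we have not determined how the best constant in Theorem 1 depends on the spin.

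# Supplementary material

## A Restricting symbols to a line

Let $\mathcal B_R$ be the space of scalar or matrix-valued entire functions of one variable that have real Taylor coefficients, are of exponential type at most $R$, and are bounded on $i\mathbb R$. Write $\|k\|=\sup_\tau\|k(i\tau)\|$ and $k^*(t)=k(-t)^T$. By Phragmén–Lindelöf, $\|k(t)\|\le\|k\|e^{R|\operatorname{Re}t|}$. We say that $k$ *has values in* a real space of matrices if its Taylor coefficients lie in that space. Semicolons denote vertical stacking of matrices.

Let $e=e_1$, let $H\le G$ be its stabilizer, and let $V,V'$ be types of spins $L,L'$. Each $X\in\operatorname{Hom}_H(V,V')$ defines an equivariant function on the sphere by
$$X(ge)=\rho'(g)X\rho(g)^{-1}.$$
Put $X^\sharp=X(-e)=\rho'(g_\pi)X\rho(g_\pi)$. This involution respects products and transposes, and it fixes $G$-equivariant matrices.

The spherical harmonic components of $X(\theta)$ are again equivariant, and only degrees $\ell\le L+L'$ occur. Indeed, the entries of $X(\theta)$ span a representation of spin at most $L+L'$, while the real harmonics of degree $\ell$ form an irreducible representation of spin $\ell$. Thus
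$$\operatorname{Hom}_H(V,V')=\bigoplus_{\ell=0}^{L+L'}\mathcal X_\ell,$$
where each $X\in\mathcal X_\ell$ extends to a steerable homogeneous harmonic polynomial $X(z)$ of degree $\ell$. We have $X^\sharp=(-1)^\ell X$ on $\mathcal X_\ell$, and $\mathcal X_0=\operatorname{Hom}_G(V,V')$. We write $r=\sqrt{z\cdot z}$, which will only occur inside even functions.

**Lemma 5.** *The restriction $k(t)=K(te)$ is a norm-preserving bijection from symbols of steerable layers of radius $R$ onto the functions $k=\sum_\ell k_\ell\in\mathcal B_R$ such that $k_\ell$ has values in $\mathcal X_\ell$ and $t^{-\ell}k_\ell$ is entire and even. It also maps steerable polynomials bijectively onto the polynomials of this form. If $L,L'\le1$, the condition on a $\operatorname{Hom}_H$-valued $k$ is equivalent to*
$$k(-t)^\sharp=k(t),\qquad k(0)\in\operatorname{Hom}_G(V,V'). \tag{4}$$

*Proof.* The identity $K(tge)=\rho'(g)k(t)\rho(g)^{-1}$ gives injectivity and equality of norms. The degree $n$ part of $K$ contains only harmonics of degrees $n,n-2,\dots$, so $k$ has the stated form.

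Conversely, choose bases of the spaces $\mathcal X_\ell$. Then $k$ is a finite sum of terms $t^\ell\kappa(t)X$ with $X\in\mathcal X_\ell$ and $\kappa$ scalar and even. Such a term is the restriction of the steerable entire function $\kappa(r)X(z)$. This is a polynomial if $\kappa$ is. If $\kappa\in\mathcal B_R$, it satisfies (1), because
$$(\operatorname{Re}r)^2=\tfrac12\big(|z\cdot z|+\operatorname{Re}(z\cdot z)\big)\le|\operatorname{Re}z|^2.$$
Finally, for $L,L'\le1$ the condition says that $k_0$ and $k_2$ are even, $k_1$ is odd, and $k_2(0)=0$. This is (4). ∎

For $\delta>0$, let $\mathcal T_n$ be the real span of the functions $e^{(2j-n)\delta t}$ with $0\le j\le n$. We use the matrix Fejér–Riesz and Akhiezer theorems (Rosenblum & Rovnyak, 1985, Chapter 6) in the following form, in which complex coefficients are allowed.

> Let $p$ be a square matrix function with $p(i\tau)\ge0$ for real $\tau$. Suppose that $p$ is a polynomial, lies in $\mathcal T_{2n}$, or lies in $\mathcal B_{2R}$. Then $p(i\tau)=q(i\tau)^\dagger q(i\tau)$ for a matrix function $q$ of the same size that is, respectively, a polynomial, in $\mathcal T_n$, or in $\mathcal B_R$.

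**Lemma 6.** *Suppose in addition that $p$ has values in $\operatorname{End}_HV$ and that $p(0)$ is $G$-equivariant. Then $p=q^*q$, where $q$ lies in the corresponding class, has values in $\operatorname{Hom}_H(V,V^2)$, and $q(0)=(p(0)^{1/2};0)$. In particular, $q(0)$ is $G$-equivariant.*

*Proof.* The $*$-algebra $\operatorname{End}_HV\otimes\mathbb C$ is a direct sum of full matrix algebras. Factor $p$ in each summand. By polar decomposition, left multiplication by a constant unitary makes the value of the factor at $0$ equal to $p(0)^{1/2}$. Write the factor as $q_1+iq_2$, where $q_1,q_2$ have real Taylor coefficients. Then $p=(q_1^*-iq_2^*)(q_1+iq_2)$. Taking real parts of the coefficients gives $p=q_1^*q_1+q_2^*q_2$, so $q=(q_1;q_2)$ works. ∎

## B Proofs for spin at most one

We embed the types isometrically in $V=\Lambda\otimes\mathbb R^m$ and extend all operators by zero. On any sum of copies of $\Lambda$, let $\gamma=e\wedge{}+\iota_e$ be Clifford multiplication by $e$. It is symmetric and $H$-equivariant, with $\gamma^2=I$ and $\gamma^\sharp=-\gamma$.

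### B.1 Sums of squares

We show that (a) implies (b) and (c) in Theorem 4. Let $p$ be the restriction of a nonnegative steerable symbol, and write $p=q^*q$ by Lemma 6. By (4), the function $\tilde q(t)=q(-t)^\sharp$ also satisfies $\tilde q^*\tilde q=p$. Moreover $\tilde q(0)=q(0)$. Hence
$$k=\Big(\tfrac12(q+\tilde q);\ \tfrac12\gamma(q-\tilde q)\Big)$$
satisfies (4) and $k^*k=p$. Lemma 5 extends $k$ to the required steerable factor.

For every type, (c) implies (d), by applying it to $I-\Phi^*\Phi$. ∎

### B.2 Proof of Theorem 3(i)

Normalize $\|\Phi\|=1$, and let $k$ be the restricted symbol.

**Step 1: periodic approximation.** We use Levitan's classical periodization. Let $n$ be even, $\delta=R/n$ and $h(\tau)=(\sin(\delta\tau)/\delta\tau)^2$. Define
$$k_n(i\tau)=\sum_{j\in\mathbb Z}h(\tau+j\pi/\delta)\,k\big(i(\tau+j\pi/\delta)\big).$$
The weights are nonnegative and sum to one. Therefore $\|k_n\|\le1$, $k_n(0)=k(0)$, and
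$$\|k_n(i\tau)-k(i\tau)\|\le2(1-h(\tau))\le\tfrac23\delta^2\tau^2. \tag{5}$$
The integrable function $h(\tau)k(i\tau)$ has a continuous Fourier transform that vanishes outside $(-R-2\delta,R+2\delta)$. Its periodization thus has frequencies in $2\delta\mathbb Z\cap[-R,R]$, which means $k_n\in\mathcal T_n$.

**Step 2: lossless factorization.** Apply Lemma 6 to $I-k_n^*k_n$ and stack the factor below $k_n$. With $W=V^3$, this gives
$$\psi(t)=\sum_{j=0}^n\psi_je^{(2j-n)\delta t},\qquad \psi_j\in\operatorname{Hom}_H(V,W),\qquad\psi^*\psi=I.$$
The matrix $B=\psi(0)$ is a $G$-equivariant isometry that does not depend on $n$. Also $k_n=C\psi$, where $C$ is the projection onto the first summand.

The top coefficient of $\psi^*\psi$ gives $\psi_0^T\psi_n=0$. Let $E$ be the orthogonal projection onto the range of $\psi_n$, and set $A=2E-I$. This is a symmetric $H$-equivariant involution. Since $E\psi_0=0$ and $(I-E)\psi_n=0$, the function
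$$e^{-\delta tA}\psi=e^{-\delta t}E\psi+e^{\delta t}(I-E)\psi$$
lies in $\mathcal T_{n-1}$. It is still isometric on $i\mathbb R$ and has the same value at $0$. Repeating the argument yields
$$k_n(t)=Ce^{\delta tA_{(n)}}\cdots e^{\delta tA_{(1)}}B.$$
Thus $k_n=CU^n_RB$, where $\partial_sU^n_s=tA^n_sU^n_s$ and $U_0^n=I$, for a step function $A^n$ whose values are symmetric contractions in $\operatorname{End}_HW$.

**Step 3: the limit.** A subsequence of $(A^n)$ converges weak-$*$ in $L^\infty[0,R]$ to some $A$. By convexity, its values are again symmetric contractions in $\operatorname{End}_HW$. For fixed $t$, the maps $s\mapsto U^n_s(t)$ are uniformly Lipschitz. Every uniform limit point along the subsequence solves
$$U_s=I+t\int_0^sA_\sigma U_\sigma\,d\sigma,$$
and this equation has a unique solution. By Arzelà–Ascoli and (5), $k(t)=CU_R(t)B$ on $i\mathbb R$, and hence for all $t$.

**Step 4: steerability.** So far $A_s$ is only $H$-equivariant. On $W^2$, define
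$$S=\frac1{\sqrt2}\begin{pmatrix}I&\gamma\\I&-\gamma\end{pmatrix},\qquad
\tilde A_s=S^T\begin{pmatrix}A_s&0\\0&-A_s^\sharp\end{pmatrix}S
=\frac12\begin{pmatrix}A_s-A_s^\sharp&(A_s+A_s^\sharp)\gamma\\ \gamma(A_s+A_s^\sharp)&\gamma(A_s-A_s^\sharp)\gamma\end{pmatrix}.$$
Since $S$ is orthogonal, $\tilde A_s$ is a symmetric contraction. It satisfies $\tilde A_s^\sharp=-\tilde A_s$. Only degrees $\ell\le2$ occur in $\operatorname{End}_HW^2$, so $\tilde A_s\in\mathcal X_1$. Its extension $\tilde A_s(z)$ is therefore an admissible symbol in (2).

At $z=te$, the upper left block of the resulting propagator is $\frac12(U_R(t)+U_R(-t)^\sharp)$. With input matrix $(B;0)$ and output matrix $(C,0)$, we obtain a wave layer of gain one whose restricted symbol is
$$\tfrac12\big(k(t)+k(-t)^\sharp\big)=k(t).$$
By Lemma 5, this layer is $\Phi$. Applying Step 4 to $A^n$ instead, and using (5), gives the finite-depth version. ∎

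## C Proof of Theorem 1

Let $N_R(K)\in[0,\infty]$ be the infimum of the gains of wave layers of duration $R$ with symbol $K$.

**Lemma 7.** *The following hold.*

1. $N_R(K+K')\le N_R(K)+N_R(K')$.
2. $N_R(X(K\otimes I)X')\le\|X\|\|X'\|N_R(K)$, *where $I$ is the identity on any type and $X,X'$ are constant equivariant matrices.*
3. *If $N_R(K)$ and $N_{R'}(K')$ are finite, their product bounds both $N_{R+R'}(K'K)$ and $N_{R+R'}(K'\otimes K)$.*

*Proof.* For 1, rescale so that $\|B\|=\|C\|$ in each realization, and take the direct sum. For 2, use $A_s\otimes I$.

For 3, rescale so that $\|C\|=\|B'\|=1$, and put $Z=B'C$. The maps $J=((I-Z^TZ)^{1/2};Z)$ and $J'=(0;I)$ are equivariant isometries into the sum of the two hidden types, and $J'^TJ=Z$. Start with $JB$, run $JA_sJ^T$ for time $R$ and then $J'A'_sJ'^T$ for time $R'$, and finish with $C'J'^T$. This realizes $K'K$. The claim about tensor products follows from $K'\otimes K=(K'\otimes I)(I\otimes K)$. ∎

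For scalar $k\in\mathcal B_R$ such that $t^{-\ell}k$ is entire and even, define the steerable symbol
$$K_\ell[k](z)=k(r)\,r^{-\ell}z^{\otimes\ell},$$
which maps scalars to tensors of order $\ell$.

**Lemma 8.** *We have $N_R(K_\ell[k])\le c\|k\|$, where $c$ depends only on $\ell$ and $d$.*

*Proof.* For $\ell\le1$ this is Theorem 3(i). For $\ell=2$, apply that theorem to the vector-to-vector symbol $k(r)r^{-2}zz^T$. Then tensor with the identity and apply the result to $\sum_je_j\otimes e_j$.

Now let $\ell\ge3$ and argue by induction. By scaling we may take $R=2$. The function $\kappa=t^{-\ell}k$ satisfies
$$|\kappa(i\tau)|\le c\|k\|(1+|\tau|)^{-\ell}, \tag{6}$$
where for $|\tau|\le1$ we use the maximum principle on the unit disc. By Paley–Wiener, $\kappa(t)=\int\mu(x)e^{tx}dx$ for a continuous real function $\mu$ supported in $[-2,2]$.

Fix smooth functions $\chi_{-1},\chi_0,\chi_1$ that are supported in $(-3,0)$, $(-1,1)$ and $(0,3)$ and sum to one on $[-2,2]$. Then $\chi_a\mu$ is supported in $[a-1,a+1]$, so
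$$\kappa=\sum_{a=-1}^1e^{at}h_a,\qquad h_a\in\mathcal B_1.$$
Multiplying $\mu$ by $\chi_a$ convolves $\kappa(i\tau)$ with a Schwartz function. Each $h_a$ therefore satisfies (6) with a larger constant. Next,
$$e^{at}t^\ell h_a=\Big(e^{at}-\frac{\sinh t}t\Big)\cdot t^\ell h_a+\sinh t\cdot t^{\ell-1}h_a.$$
So $k$ is a sum of six products $uv$ with $u,v\in\mathcal B_1$, where
$$u(0)=0,\qquad v=O(t^{\ell-1})\text{ at }0,\qquad\|u\|\le2,\qquad\|v\|\le c\|k\|.$$

Let $u_1$ and $u_2$ be the odd and even parts of $u$. Let $v_1$ and $v_2$ be the parts of $v$ with the parities of $\ell-1$ and $\ell-2$. Then $t^{-j}u_j$ and $t^{-(\ell-j)}v_j$ are entire and even for $j=1,2$. Since $k$ has the parity of $\ell$, we may replace each $uv$ by $u_1v_1+u_2v_2$. Hence $K_\ell[k]$ is a sum of twelve terms of the form
$$K_j[u_j]\otimes K_{\ell-j}[v_j],\qquad j\in\{1,2\}.$$
Both factors have radius one and order less than $\ell$. The induction hypothesis and Lemma 7 complete the proof. ∎

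By Lemma 5, a general steerable symbol $K$ is a sum of terms $k(r)r^{-\ell}X(z)$, where $X$ runs through fixed bases of the spaces $\mathcal X_\ell$ and $\|k\|\le c\|K\|$. By polarization, $X(z)=\bar X(z^{\otimes\ell}\otimes I)$ for a constant equivariant matrix $\bar X$. Each term thus equals $\bar X(K_\ell[k]\otimes I)$, and Lemmas 7 and 8 prove Theorem 1. ∎

## D The obstruction at spin two and above

Let $\rho$ have spin $L\ge2$. We extend it to $\mathrm O(d)$ and construct $\mathrm O(d)$-steerable examples, which are then also $\mathrm{SO}(d)$-steerable.

For a unit vector $\theta$, let $\sigma_\theta=I-2\theta\theta^T$, and define the orthogonal projection
$$\Pi(\theta)=\tfrac12\big(I-\rho(\sigma_\theta)\big).$$
It is equivariant and even in $\theta$. By Appendix A, it extends to a steerable homogeneous polynomial $Y(z)$ of degree $2L$. Since $\sigma_{g_\varphi e}=g_{2\varphi}\sigma_e$, the function $\varphi\mapsto\Pi(g_\varphi e)$ contains the frequency $2L\ge4$. Hence **$\Pi$ is not the restriction of a quadratic polynomial.**

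### D.1 Symbols without a factorization

Let $R\ge0$. Set $\omega=1$ if $R=0$. Otherwise set
$$\omega(t)=\cosh(Rt)\Big/\prod_{j=1}^{n_0}\Big(1+\frac{R^2t^2}{(j-\frac12)^2\pi^2}\Big),$$
an entire function depending on an integer $n_0$ to be chosen later. Let $b_0,b_1$ be even real polynomials whose zeros lie on $i\mathbb R$, with $b_j(0)=1$. Put
$$f_0=(b_0\omega)^2,\qquad f_1=(1-t^2)(b_1\omega)^2,$$
and define a positive semidefinite function on $i\mathbb R^d$ by
$$P(i\tau\theta)=f_0(i\tau)\,(I-\Pi(\theta))+f_1(i\tau)\,\Pi(\theta). \tag{7}$$

**Lemma 9.** *There is no Hilbert space $\mathcal H$ and no entire $Q:\mathbb C^d\to\operatorname{Hom}(V\otimes\mathbb C,\mathcal H)$ satisfying (1) with $Q^\dagger Q=P$ on $i\mathbb R^d$. Nor is $P$ a pointwise limit on $i\mathbb R^d$ of functions $Q_n^\dagger Q_n$, where the $Q_n$ are entire and satisfy (1) with a common constant.*

*Proof.* Suppose that $Q$ exists, and let $Q_1(z)$ be its linear part. Fix $\theta$. Take $v\in\ker\Pi(\theta)$ and $j=0$, or $v\in\operatorname{ran}\Pi(\theta)$ and $j=1$. The quotient
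$$F(t)=\frac{Q(t\theta)v}{b_j(t)\omega(t)}$$
satisfies $\|F(i\tau)\|^2=(1+\tau^2)^j\|v\|^2$. All zeros of the denominator lie on $i\mathbb R$, so $F$ is entire.

If $R>0$, then $|\cosh Rt|\ge\frac14e^{R|\operatorname{Re}t|}$ on the squares $\max(|\operatorname{Re}t|,|\operatorname{Im}t|)=n\pi/R$ with $n\ge1$. By (1), $F$ has polynomial growth on these squares. If $R=0$, polynomial growth is immediate. In both cases, Cauchy's estimates show that $F$ is a polynomial.

Its norm on $i\mathbb R$ now shows that $F$ is constant if $j=0$, and affine with $\|F'(0)\|=\|v\|$ if $j=1$. The denominator is even and equals one at $0$, so $F'(0)=Q_1(\theta)v$. Thus $Q_1(\theta)$ vanishes on $\ker\Pi(\theta)$ and is isometric on $\operatorname{ran}\Pi(\theta)$. This means
$$Q_1(\theta)^\dagger Q_1(\theta)=\Pi(\theta),$$
which is impossible because the left side is quadratic in $\theta$.

For the second claim, apply Montel's theorem to the holomorphic functions $(z',z)\mapsto Q_n(\bar z')^\dagger Q_n(z)$. A subsequence of the kernels $Q_n(z')^\dagger Q_n(z)$ then converges to a positive semidefinite kernel. Its Kolmogorov decomposition has the form $Q(z')^\dagger Q(z)$, where $Q$ is entire, takes values in a Hilbert space, and satisfies (1). This contradicts the first claim. ∎

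We now choose $b_0$ and $b_1$ so that $P$ is a symbol. Let $n=2L$. The power sum map $a\mapsto(\sum_ia_i^k)_{k=1}^n$ is a local diffeomorphism at $a=(1,\dots,n)$, by the Vandermonde determinant. For large $\nu$, there is therefore a vector $a'$ with positive entries such that
$$\sum_i(\nu a_i')^k=\sum_i(\nu a_i)^k+\tfrac12(-1)^k,\qquad k=1,\dots,n.$$
Set $b_0=\prod_i(1+\nu a_i't^2)$ and $b_1=\prod_i(1+\nu a_it^2)$. Comparing the Taylor series of the logarithms gives
$$(1-t^2)b_1^2-b_0^2=t^{4L}\beta(t)$$
for an even real polynomial $\beta$. Hence (7) is the restriction of the steerable entire function
$$P(z)=f_0(r)I+\omega(r)^2\beta(r)\,Y(z)^2.$$

For $R=0$, this is a nonnegative steerable polynomial. By Lemma 9, **(b) fails**.

For $R>0$, choose $n_0$ so large that $f_0$, $f_1$ and $t^{4L}\omega^2(1+\beta^2)$ are $O(|t|^{-d-1})$ on $i\mathbb R$. Then $P$ is the symbol of a nonnegative steerable layer of radius $2R$. It is integrable on $i\mathbb R^d$, so the layer has a continuous kernel. By Lemma 9, **(c) fails**.

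### D.2 A layer without a lossless completion

Let $R>0$, $u=\omega^2(1+\beta^2)$ and $Y'=r^{2L}I-Y$. Comparing both sides on the kernel and the range of $\Pi$ shows that
$$\lambda I-P=\big(\lambda-f_0-r^{4L}u\big)I+u\,Y'^*Y'+\big(u-\omega^2\beta\big)Y^*Y,$$
where the scalar functions are evaluated at $r$. For large $\lambda>0$, the three scalar coefficients are nonnegative steerable symbols of radius $2R$.

By Appendix B.1, these coefficients equal $S_j^*S_j$ for steerable symbols $S_0,S_1,S_2$ of radius $R$. Then
$$K=\lambda^{-1/2}\big(S_0\otimes I;\ S_1\otimes Y';\ S_2\otimes Y\big)$$
is steerable, satisfies (1), and has $K^*K=I-P/\lambda$. It is thus the symbol of a layer of radius $R$ with $\|K\|\le1$. A completion as in (d) would factor $P$, so **(d) fails**.

Finally, suppose that $N_R(K)\le1$. For each $\epsilon\in(0,1)$, write $K=CU_RB$ with $\|C\|\le1$ and $\|B\|\le1+\epsilon$. Set
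$$Q_\epsilon=\Big((I-C^TC)^{1/2}U_RB;\ \big((1+\epsilon)^2I-B^TB\big)^{1/2}\Big).$$
These functions satisfy (1) with a common constant. Moreover $Q_\epsilon^*Q_\epsilon=(1+\epsilon)^2I-K^*K$, which tends to $P/\lambda$. This contradicts Lemma 9. Hence $N_R(K)>1\ge\|K\|$, which proves **Theorem 3(ii)**. ∎

## E Extension of covariances

It remains to connect (e) to the other conditions. For a matrix-valued function or measure $\Gamma$, write $J_\Gamma(\phi)=\int\operatorname{tr}(\Gamma^T\phi)$. Call $\phi$ *symmetric* if $\phi(-x)=\phi(x)^T$.

Let $\Sigma_R$ be the convex cone of kernels of operators $\Psi^*\Psi$, where $\Psi$ has finitely many output channels and a smooth kernel with compact support in the open ball of radius $R$. No equivariance is required of $\Psi$. By Riemann sums and approximation of point masses, a continuous symmetric $\Gamma$ is a covariance on that ball exactly when $J_\Gamma\ge0$ on $\Sigma_R$. Let $j_\epsilon$ be a radial mollifier supported in the ball of radius $\epsilon$.

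**(c) implies (e).** Let $\Gamma$ be an isotropic covariance on the ball. Let $\phi$ be smooth and symmetric, with compact support in $\{|x|<2R\}$, and set $m(\hat\phi)=\sup_\xi\lambda_{\max}(\hat\phi(\xi))$. We claim that
$$J_\Gamma(\phi)\le m(\hat\phi)\operatorname{tr}\Gamma(0). \tag{8}$$
Averaging $\phi$ over $G$ preserves the left side and does not increase the right side. So we may assume that $\phi$ is steerable.

By (c), the distribution $m(\hat\phi)\delta_0I-\phi$ is the kernel of $\Psi^*\Psi$ for some $\Psi$ of radius less than $R$. Its convolution with $j_\epsilon*j_\epsilon$ therefore lies in $\Sigma_R$ for small $\epsilon$. Applying $J_\Gamma$ and letting $\epsilon\to0$ gives (8).

By Hahn–Banach, the functional $\hat\phi\mapsto J_\Gamma(\phi)$ extends to all continuous Hermitian-valued functions vanishing at infinity, still dominated by $m(\cdot)\operatorname{tr}\Gamma(0)$. The extension is bounded and positive, so it is given by a finite positive semidefinite matrix measure $\mu$. It follows that
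$$\Gamma(x)^T=\operatorname{Re}\int e^{-i\xi\cdot x}d\mu(\xi)\qquad\text{for }|x|<2R.$$
This formula defines a covariance on $\mathbb R^d$. Averaging it over $G$ makes it isotropic and does not change it on the ball.

**(e) implies (a).** Suppose that the spin is at least two, and let $\phi_0$ be the continuous kernel of $P$ from Appendix D.1.

First, $\phi_0$ is not a uniform limit of elements $\phi_n\in\Sigma_R$. If it were, the kernels of the factors would have squared $L^2$ norms $\operatorname{tr}\phi_n(0)$, which are bounded. Their symbols would then satisfy (1) with a common constant, contradicting Lemma 9.

By Hahn–Banach, there is thus a finite matrix measure $\eta$ on the closed ball of radius $2R$ such that $J_\eta\ge0$ on $\Sigma_R$ and $J_\eta(\phi_0)<0$. After averaging, $\eta$ is symmetric and isotropic. Then $\Gamma_\epsilon=\eta*j_\epsilon*j_\epsilon$ restricts to an isotropic covariance on the ball of radius $R-\epsilon$.

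If (e) holds, this restriction extends to a covariance on $\mathbb R^d$. The function $\phi_\epsilon(x)=\phi_0(x/(1-2\epsilon/R))$ is supported in $\{|x|<2(R-\epsilon)\}$ and has a positive semidefinite Fourier transform. Bochner's theorem for matrix functions therefore gives
$$0\le J_{\Gamma_\epsilon}(\phi_\epsilon)=J_\eta(j_\epsilon*j_\epsilon*\phi_\epsilon).$$
The right side tends to $J_\eta(\phi_0)<0$, a contradiction. This completes the proof of Theorem 4. ∎

## F Proof of Proposition 2

We use the small overlap of almost tangent balls, an idea that Brevig & Perfekt (2023) applied to the Nehari problem. By scaling, let $R=2$. Splitting time in half writes any wave layer of duration two as $\Phi_2\Phi_1$, where both factors are layers of radius one. We show that some $G$-steerable layer has no such factorization.

Choose a short closed great-circle arc whose images under $G$ are pairwise disjoint. For small $\epsilon$, scale it to radius $2-\epsilon$ and choose $n\asymp\epsilon^{-1/2}$ points on it, in such a way that the points of the union $X$ of their orbits have mutual distances greater than $8\sqrt\epsilon$.

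Let $\phi\ge0$ be smooth and radial, with support in the unit ball and $\|\phi\|_2=1$. Put $\phi_\epsilon=\epsilon^{-d/2}\phi(\cdot/\epsilon)$ and
$$S_\epsilon(\Phi)=\sum_{x\in X}\big|\langle\Phi\phi_\epsilon,\phi_\epsilon(\cdot-x)\rangle\big|.$$

Suppose that $\Phi=\Phi_2\Phi_1$ as above. Then $a=\Phi_1\phi_\epsilon$ and $b=\Phi_2^*\phi_\epsilon$ are supported in the ball of radius $1+\epsilon$. By the parallelogram law, the supports of $a$ and $b(\cdot-x)$ can meet only within distance $2\sqrt\epsilon$ of $x/2$. The term of $S_\epsilon$ indexed by $x$ is therefore at most
$$\|a\|_{L^2(\{|y-x/2|\le2\sqrt\epsilon\})}\ \|b\|_{L^2(\{|y+x/2|\le2\sqrt\epsilon\})}.$$
The balls in each of these two families are pairwise disjoint. Cauchy–Schwarz gives
$$S_\epsilon(\Phi)\le\|\Phi_1\|\,\|\Phi_2\|\qquad\text{for all small }\epsilon. \tag{9}$$

On the other hand, choose independent uniform signs for the $n$ orbits, and let $s_x$ be the sign of the orbit of $x$. The kernel
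$$T_\epsilon=\sum_{x\in X}s_x\,\epsilon^{-d}\phi\big((\cdot-x)/\epsilon\big)$$
is $G$-invariant and has radius two. The corresponding layer has $S_\epsilon=|X|\langle\phi*\phi,\phi\rangle\asymp n$.

Its Fourier transform is $\hat\phi(\epsilon\xi)\sum_xs_xe^{-i\xi\cdot x}$. For $|\xi|\ge\epsilon^{-2}$, this is $O(1)$ by the decay of $\hat\phi$. On the ball $|\xi|\le\epsilon^{-2}$, the sum is $2|X|$-Lipschitz, and there is a net of spacing $1/|X|$ with $\epsilon^{-O(1)}$ points. Hoeffding's inequality and a union bound give signs for which the operator norm is $O(\sqrt{n\log(1/\epsilon)})=o(n)$.

The continuous seminorms $S_\epsilon$ are thus not uniformly bounded on the Banach space of scalar $G$-steerable layers of radius two. By Banach–Steinhaus, some $\Phi$ in this space has $\sup_\epsilon S_\epsilon(\Phi)=\infty$. By (9), it is not a wave layer of duration two. ∎
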